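# Necessary and Sufficient Conditions for Bounded-Gain Asymptotic Tracking of Uncertain Nonlinear Systems under Conservative Analytic Exosystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a finite-dimensional controller with bounded gain can achieve asymptotic tracking for a class of high-order MIMO systems with unknown matched nonlinearities. The error state is measured and the internal dynamics are bounded-input bounded-state. The input matrix is positive definite up to an unknown constant factor, and asymptotically Lipschitz in time along the reference. The input that holds the error at zero consists of a signal from a countable family of real-analytic exosystems, a transient with a monotone envelope from a given family, and a fading response to the error. Suppose that each exosystem preserves an absolutely continuous probability measure with compact support. We prove that one controller serves all such systems if and only if the exosystems have bounded observability rank and the envelopes share a decay rate, however slow. If the largest rank is $m$, the least controller order lies between $m$ and $2m+2$. The upper bound is attained by a smooth controller that also enforces a prescribed funnel from every initial condition. We further prove that drift is unavoidable. Any time-invariant controller with a continuous output map that regulates all disturbance-free, time-varying Lipschitz plants has an unbounded solution under some arbitrarily small vanishing disturbance.

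## I. Introduction

Feedback design for uncertain nonlinear systems has three competing aims: zero asymptotic error, a prescribed transient, and little reliance on a model. Funnel and prescribed performance controllers meet the last two [2], [3]. They can be made exact by shrinking the funnel to zero [4], by switching [5], or by integrating the sign of the error [6]. Each of these devices makes the controller infinitely sensitive to small errors.

Barrier Integral Control (BRIC), introduced by Verginis [1], pursues all three aims with smooth feedback and bounded gains. It requires the dynamics along the reference to be constant up to a square-integrable remainder. General trajectories and unknown control directions are left open in [1]. For linear plants, persistent references are treated in [7] with a known internal model and a sufficiently large gain. These results raise a basic question: which restrictions on the exogenous signals come from the designs, and which are forced by bounded gain?

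Output regulation theory gives part of the answer. For linear systems, an internal model is necessary and sufficient [8]. Nonlinear designs assume a particular differential equation for the steady-state input [9], or obtain semiglobal regulation with maps that are in general only continuous [10]. Bin, Astolfi and Marconi [11] show that smooth finite-dimensional regulators can fail to be robust to unstructured perturbations. They describe the full nonlinear extension of [8] as open.

The remainder term brings a separate difficulty, namely drift of the adaptive gain. Drift and bursting are well documented for particular classes of adaptation laws [12], [13]. Dead-zone designs prevent drift without parameter bounds, but in general guarantee only practical regulation [14].

This paper gives a necessary and sufficient condition that covers both the persistent signals and the remainder. The persistent signals come from countably many analytic exosystems with absolutely continuous invariant measures, and the remainders are specified by monotone envelopes. In this setting, bounded-gain tracking is possible exactly when the exosystems have bounded rank and the envelopes lie in one Orlicz class (Theorem 4). Thus "constant" in [1] can be relaxed to "of bounded rank", and the square can be replaced by any fixed gauge, but neither condition can be removed. The necessity of a gauge follows from a drift theorem that assumes no particular adaptation law (Theorem 3). To our knowledge, the drift theorem and the characterization are new. The lower bound on the controller order (Theorem 2) is a quantitative relative of the obstruction in [11].

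Several ingredients are borrowed. The combination of a barrier with integral gain adaptation comes from [1], the search through a list of controllers from Mårtensson [15], and non-quadratic adaptation from [16]. The internal model has the Luenberger form of [10], [17]. To make it Lipschitz, we combine the fast-filter expansion of [17], a Noetherian argument familiar from observability theory [18], and the projection of secant directions used for bi-Lipschitz embeddings [19].

Sec. II formulates the problem. Sec. III constructs the controller, and Sec. IV proves the converse results. Sec. V gives an example and Sec. VI concludes.

## II. Problem Formulation

As in [1], the plant is

$$
\begin{aligned}
\dot x_i&=x_{i+1},\qquad i\in\{1,\dots,k-1\},\\
\dot x_k&=F(x,z,t)+G(x,z,t)u,\\
\dot z&=F_z(x,z,t),
\end{aligned}\tag{1}
$$

with $k\ge1$, $x_i,u\in\mathbb R^n$, unmeasured $z\in\mathbb R^{n_z}$, and unknown $F,G,F_z$. The reference $x_{\rm d}$ is $C^k$, and $x_{\rm d},\dots,x_{\rm d}^{(k)}$ are bounded. Set $\bar x_{\rm d}=(x_{\rm d},\dots,x_{\rm d}^{(k-1)})$ and $e=x-\bar x_{\rm d}$. For a fixed $\lambda>0$, let

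$$s=\Big(\frac{\rm d}{{\rm d}t}+\lambda\Big)^{k-1}e_1 .$$

Then $s$ is linear in $e$, and $\dot s=\dot e_k+\ell(e)$ for a known linear map $\ell$. Since $e$ is the output of a stable filter driven by $s$, for each $\mu\in(0,\lambda)$ there is a constant $C$, depending on $e(0)$, with

$$\|e(t)\|\le C\Big(\|s(t)\|+{\rm e}^{-\mu t}+\int_0^t{\rm e}^{-\mu(t-\tau)}\|s(\tau)\|\,{\rm d}\tau\Big).\tag{2}$$

A *controller of order $q$* is a system

$$\dot\xi=f_c(t,\xi,e),\qquad u=h_c(t,\xi,e),\qquad \xi(0)=\xi_0\in\mathbb R^q,\tag{3}$$

where $(f_c,h_c)$ is continuous on a relatively open subset of $[0,\infty)\times\mathbb R^{q+kn}$ and locally Lipschitz in $(\xi,e)$.

A solution has *gain at most $L\ge1$ at time $t$* if $\|(\xi(t),e(t))\|\le L$ and the map $(f_c,h_c)(t,\cdot)$ is defined, bounded by $L$, and $L$-Lipschitz on the ball of radius $1/L$ around $(\xi(t),e(t))$. It has *bounded gain* if it exists on $[0,\infty)$ and one $L$ works for all $t$. This $L$ may depend on the solution. For a time-invariant controller defined on the whole space, bounded gain just means that $(\xi,e)$ is bounded.

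Two solutions with gain at most $L$ at time $t$ satisfy

$$\|(\dot\xi-\dot\xi',u-u')\|\le 2L^2\|(\xi-\xi',e-e')\|\tag{4}$$

at that time. Indeed, the Lipschitz bound applies within distance $1/L$, and otherwise the left side is at most $2L$.

The primary objective is $e(t)\to0$ with bounded gain. The secondary objective is the funnel constraint $\varphi(t)\|s(t)\|<1$. Here $\varphi$ is a prescribed smooth function with $\varphi,\dot\varphi$ bounded, $\varphi(0)=0$, and $\inf_{t\ge t'}\varphi(t)>0$ for all $t'>0$.

We next describe the exogenous signals. An *exosystem* is a system $\dot v=S(v)$ with output $h(v)\in\mathbb R^n$, where $S$ and $h$ are real-analytic on a connected real-analytic manifold $\mathcal M$. Write $\pi_t$ for its flow, $h_j=L_S^jh$, and $J_N=(h_0,\dots,h_{N-1})$.

- Its *signals* are the functions $w_v(t)=h(\pi_t v)$ whose trajectory stays in a compact subset of $\mathcal M$ for $t\ge0$.
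- Its *rank* is $\max_{N,v}\operatorname{rank}DJ_N(v)$, which is at most $\dim\mathcal M$.
- It is *conservative* if some compact invariant set carries an invariant probability measure that is absolutely continuous with respect to volume on $\mathcal M$.

Unknown parameters are included in $v$ as constant states. Constants, and sums of a fixed number of sinusoids with unknown frequencies, are generated by conservative exosystems. So are analytic functions of such signals.

Fix a nonempty countable family $\mathcal E$ of exosystems and a nonempty set $\mathcal R$ of measurable *envelopes* $\delta:[0,\infty)\to[0,\infty)$.

**Assumption 1.** *$F,G,F_z$ are continuous. On bounded sets of $(x,z)$, uniformly in $t$, they are Lipschitz in $(x,z)$, and $F,G$ are bounded.*

**Assumption 2.** *For every bounded set of $(x,z)$ there are an unknown matrix $Q$ and $g>0$ such that $y^\top G(x,z,t)Qy\ge g\|y\|^2$ on that set, for all $y\in\mathbb R^n$ and $t\ge0$.*

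**Assumption 3.** *Along every solution on which $x$ is bounded, $z$ is bounded.*

Along a solution, put $G_0(t)=G(\bar x_{\rm d}(t),z(t),t)$ and define the *equivalent input*

$$w(t)=G_0(t)^{-1}\big(x_{\rm d}^{(k)}(t)-F(\bar x_{\rm d}(t),z(t),t)\big).$$

**Assumption 4.** *For every solution on $[0,\infty)$ with continuous $u$ and bounded $x$, there are a signal $w^*$ of an exosystem in $\mathcal E$, a bounded Lipschitz matrix function $H$, an envelope $\delta\in\mathcal R$, and $c,\mu>0$, all unknown, such that for $t\ge0$*

$$\|w-w^*\|+\|G_0^{-1}-H\|\le c\Big(\delta(t)+{\rm e}^{-\mu t}+\int_0^t{\rm e}^{-\mu(t-\tau)}\|e(\tau)\|\,{\rm d}\tau\Big).\tag{5}$$

Assumption 1 imposes no growth condition. Assumption 2 allows a non-symmetric $G$ and an unknown control direction. The last two terms of (5) accommodate uniformly contracting internal dynamics, since they then bound the distance between $z$ and its response to $\bar x_{\rm d}$. Under Assumptions 1–3, the square-integrability hypothesis [1, Assumption 4] implies (5) with constant $w^*$, constant $H$, and $\delta\in L^2$.

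A controller *solves the problem $(\mathcal E,\mathcal R)$* if it achieves the primary objective for every plant and reference satisfying Assumptions 1–4, from every initial plant state.

Finally, a *gauge* is a continuous nondecreasing function $\Phi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We call it a *gauge for $\mathcal R$* if

$$\int_0^\infty\Phi(\delta(t))\,{\rm d}t<\infty\qquad\text{for every }\delta\in\mathcal R.\tag{6}$$

## III. Barrier Integral Control with Internal Models

In this section, all exosystems in $\mathcal E$ have rank at most $m$, and $\Phi$ is a gauge for $\mathcal R$. The exosystems need not be conservative and the envelopes need not be monotone. The design uses the following lemma, which is proved in the Appendix.

**Lemma 1.** *Consider an exosystem of rank at most $m$ and a compact set $K\subset\mathcal M$. There exist a diagonal matrix $A\succeq I$ of size $2m+1$, a matrix $B$, a constant $C$, and a smooth map $\gamma:[0,\infty)\times\mathbb R^{2m+1}\to\mathbb R^n$, bounded together with its first derivatives, with the following property. For every signal $w^*$ whose trajectory stays in $K$, the solution of $\dot\eta^*=-A\eta^*+Bw^*$, $\eta^*(0)=0$, satisfies*

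$$\|w^*(t)-\gamma(t,\eta^*(t))\|\le C{\rm e}^{-t}.$$

**Step I.** Exhaust the manifold of each exosystem by a sequence of compact sets. Lemma 1 gives countably many models $(A,B,\gamma)$. Pair each model with each rational $n\times n$ matrix $Q$. List the quadruples as $(A_i,B_i,\gamma_i,Q_i)$, $i\ge1$, so that each occurs infinitely often.

**Step II.** Define

$$M_i=1+\max_{j\le i}\big(\sup\|\gamma_j\|+j\|Q_j\|+\|B_j\|\big),$$

$$a_1=0,\qquad b_i=a_i+iM_i^2(1+a_i),\qquad a_{i+1}=b_i+1.\tag{7}$$

Choose a smooth partition of unity $(\chi_i)$ on $\mathbb R$ such that $\chi_i=1$ on $[a_i,b_i]$ and $\chi_i=0$ outside $(b_{i-1},a_{i+1})$, where $b_0=-\infty$.

Let $\vartheta(r)=\int_0^r{\rm e}^{-1/\tau}{\rm d}\tau$ for $r>0$, let $\vartheta(r)=0$ otherwise, and put

$$\psi(r)=\sum_{j\ge1}2^{-j}\Phi(4^{-j})\,\vartheta(r-2^{-j}).$$

This function is smooth, convex, nondecreasing and globally Lipschitz. It vanishes for $r\le0$, so $\psi(\|s\|)$ is smooth in $s$. Moreover,

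$$0<\psi(r)\le\Phi(r^2)\qquad\text{for }0<r\le1.\tag{8}$$

**Step III.** With the barrier $\beta=(1-\varphi(t)^2\|s\|^2)^{-1}$, the controller is

$$
\begin{aligned}
u&=\sum_i\chi_i(\nu)\big(\gamma_i(t,\eta)-iQ_is\big),\\
\dot\eta&=\sum_i\chi_i(\nu)(-A_i\eta+B_iu),&\eta(0)&=0,\\
\dot\nu&=\beta\,\psi(\|s\|),&\nu(0)&=0.
\end{aligned}\tag{9}
$$

It is smooth on $\{\varphi\|s\|<1\}$ and has order $2m+2$.

***Control design philosophy.*** The single barrier integral $\nu$ selects the gain, the control direction and the internal model. The error cannot approach the funnel boundary, or fail to converge, while $\nu$ remains bounded. The intervals in (7) are so long that $\nu$ cannot cross one on which all three selections are adequate. The function $\psi$ is flat enough that an admissible transient contributes only a finite amount to $\nu$.

**Theorem 1.** *Suppose that the exosystems in $\mathcal E$ have rank at most $m$ and that $\Phi$ is a gauge for $\mathcal R$. Under Assumptions 1–4, from every initial plant state, the solution of (1), (9) exists on $[0,\infty)$ and satisfies:*

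*(i) $\sup_{t\ge0}\varphi(t)\|s(t)\|<1$;*

*(ii) $e(t)\to0$;*

*(iii) it has bounded gain, and $x,z,\eta,\nu,u,\dot u$ are bounded.*

**Remark 1 (Relation to BRIC).** The proof uses only the conclusion of Lemma 1, not the dimension of $\eta$. For constant signals, one may take $A=B=I_n$ and let $\gamma$ be a smooth saturation that equals the identity on a large ball. Inside that ball, $\eta$ integrates the proportional term. The controller then has order $n+1$, like BRIC.

**Remark 2 (Scope).** The search in (9) serves to prove solvability. No a priori bound on the input or on the search time is claimed. Derivatives of $\gamma_i$ of order two and higher may grow with $t$.

*Proof of Theorem 1.* We bound the signals in terms of $\nu$, prove that $\nu$ is bounded, and deduce convergence. Constants denoted by $C$ may depend on the solution, but not on $t$ or $i$. Differential inequalities hold almost everywhere.

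**1) Bounds along the maximal solution.**

Let $J=[0,t_{\max})$ be the maximal interval of existence in $\{\varphi\|s\|<1\}$. The signal $s$ is bounded near $t=0$ by continuity, and afterwards by the funnel. By (2) and Assumption 3, $e,x,z$ are bounded on $J$.

Apply Assumption 2 to a ball containing all $(x(t),z(t))$ and $(\bar x_{\rm d}(t),z(t))$. Both $G$ and $G^{-1}$ are bounded there. After decreasing $g$, we may take $Q$ rational. Write

$$\dot s=G(u-\omega),\qquad \omega=G^{-1}\big(x_{\rm d}^{(k)}-F-\ell(e)\big).$$

The signal $\omega$ is bounded, and $\|\omega-w\|+\|G^{-1}-G_0^{-1}\|\le C\|e\|$.

As long as $\nu\le b_i$, only the first $i$ terms of (9) are active. Since $A_j\succeq I$,

$$\|u\|+\|\dot s\|\le CM_i,\qquad\|\eta\|\le CM_i^2.\tag{10}$$

Let $\Theta=\log\max\{\beta/2,1\}$, so that $\Theta(0)=0$. Where $\beta>2$, we have $\varphi^2\|s\|^2>1/2$ and

$$\dot\Theta=\beta\,\frac{\rm d}{{\rm d}t}\big(\varphi^2\|s\|^2\big).\tag{11}$$

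Elsewhere $\dot\Theta=0$. On $\{\beta>2\}$, the quantity $\psi(\|s\|)$ is bounded away from zero, so $\beta\le C\dot\nu$. Hence $\dot\Theta\le CM_i\dot\nu$, and

$$\Theta\le CM_i\nu\qquad\text{as long as }\nu\le b_i.\tag{12}$$

For $\mu\in(0,1]$, define the bounded signal $\rho$ by

$$\dot\rho=-\mu\rho+\|s\|,\qquad\rho(0)=1.$$

If $t_{\max}=\infty$, take $w^*,H,\delta$ from Assumption 4. Take a listed model $(A,B,\gamma)$ for $w^*$, with $\eta^*$ as in Lemma 1. For sufficiently small $\mu$, (2), (5) and Lemma 1 give

$$\|\omega-w^*\|+\|G^{-1}-H\|+\|w^*-\gamma(t,\eta^*)\|\le C(\|s\|+\rho+\delta).\tag{13}$$

If $t_{\max}<\infty$, then $\rho$ is bounded away from zero on $J$. In that case (13) holds for any listed model with $w^*,\eta^*,H,\delta$ all zero.

The left side of (13) is bounded, so we may replace $\delta$ by $\min\{\delta,1\}$. We then have

$$\int_0^\infty\psi(c\,\delta(t))\,{\rm d}t<\infty\qquad\text{for every }c>0.\tag{14}$$

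To see this, assume $c\ge1$. Where $\delta\le c^{-2}$, (8) gives $\psi(c\delta)\le\Phi(\delta)$. The remaining set has finite measure by (6).

**2) Boundedness of $\nu$.**

Suppose that $\nu$ is unbounded on $J$. Take a large index $i$ with $(A_i,B_i,\gamma_i,Q_i)=(A,B,\gamma,Q)$. Let $I=[t_0,t_1]\subset J$ be an interval on which $\nu$ increases from $a_i$ to $b_i$. On $I$ we have $u=\gamma-iQs$, so

$$\frac{\rm d}{{\rm d}t}\|s\|\le-gi\|s\|+C\|\gamma(t,\eta)-\omega\|\le-gi\|s\|+C.\tag{15}$$

Where $\beta>2$, (11) and (15) yield $\dot\Theta\le(C-gi)\beta\le-\beta$. The integral of $\beta$ over that part of $I$ is therefore at most $\Theta(t_0)$. By (12),

$$b_i-a_i=\int_I\beta\psi(\|s\|)\,{\rm d}t\le CM_ia_i+2\int_I\psi(\|s\|)\,{\rm d}t.\tag{16}$$

The times $t\le t_0+1$ contribute at most $C$ to the last integral. On the rest of $I$, if there is any, (15) gives $i\|s\|\le Ci{\rm e}^{-gi}+C\le C$. Hence $\|\dot s\|\le C$ there.

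Set $\zeta=\eta-\eta^*-BHs$. Since $u=\omega+G^{-1}\dot s$,

$$\dot\zeta=-A\zeta-(ABH+B\dot H)s+B(\omega-w^*)+B(G^{-1}-H)\dot s.$$

Using (13), (15) and the Lipschitz continuity of $\gamma$, we find $C_1>0$, independent of $i$, such that on $[t_0+1,t_1]$

$$
\begin{aligned}
\tfrac{\rm d}{{\rm d}t}\|\zeta\|&\le-\|\zeta\|+C_1(\|s\|+\rho+\delta),\\
\tfrac{\rm d}{{\rm d}t}\|s\|&\le-gi\|s\|+C_1(\|\zeta\|+\|s\|+\rho+\delta).
\end{aligned}
$$

Let $C_2=C_1+2C_1^2$ and $V=\|s\|+2C_1\|\zeta\|+2C_2\rho/\mu$. For large $i$,

$$\dot V\le-\Big(gi-C_2-\frac{2C_2}{\mu}\Big)\|s\|-C_1\|\zeta\|-C_2\rho+C_2\delta\le-\frac\mu2V+C_2\delta.$$

By (10), $V(t_0+1)\le CM_i^2$. Extending $\delta$ by zero to negative times, we obtain

$$\|s(t)\|\le CM_i^2{\rm e}^{-\mu(t-t_0-1)/2}+\frac{2C_2}{\mu}\int_0^\infty\frac\mu2{\rm e}^{-\mu\tau/2}\delta(t-\tau)\,{\rm d}\tau.$$

Convexity gives $\psi(a+b)\le\frac12\psi(2a)+\frac12\psi(2b)$. Apply the Lipschitz bound on $\psi$ to the first term and Jensen's inequality to the second. After integration, (14) gives

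$$\int_I\psi(\|s\|)\,{\rm d}t\le CM_i^2+\frac12\int_0^\infty\psi(4C_2\delta/\mu)\,{\rm d}t\le CM_i^2.$$

Now (16) implies $b_i-a_i\le CM_i^2(1+a_i)$. This contradicts (7) for large $i$, so $\nu$ is bounded.

**3) Global existence and convergence.**

By (10) and (12), the signals $u,\dot s,\eta,\beta$ are bounded. If $t_{\max}$ were finite, the solution would remain in a compact subset of its domain. Hence $t_{\max}=\infty$, and (i) holds.

Only finitely many terms of (9) are active near the solution. Their first derivatives are bounded on balls of a fixed radius around it, which proves (iii).

Finally, $\int_0^\infty\psi(\|s\|)\,{\rm d}t\le\sup\nu<\infty$, and the integrand is uniformly continuous. Barbalat's lemma gives $s\to0$, and (2) gives (ii). ∎

## IV. Limits of Bounded-Gain Control

We now show that both hypotheses of Theorem 1 are needed. It is enough to consider $x_{\rm d}=0$ and the test plants

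$$\dot s=u+p(t,s).\tag{17}$$

These are the systems (1) with $G=I$, $F=p(t,s)-\ell(x)$, and no internal dynamics. Knowledge of the reference or of the control direction therefore cannot remove the obstructions. We begin with the persistent signals.

**Theorem 2.** *Consider a conservative exosystem of rank $m$, with its compact invariant set $K$. Suppose that for each $v\in K$ the controller (3) has a bounded-gain solution, with some plant and initial state, along which*

$$e(t)\to0\qquad\text{and}\qquad \dot s(t)-u(t)+w_v(t)\to0.$$

*Then $q\ge m$.*

*Proof.* Suppose that $q<m$. Let $\mathsf P$ be the invariant measure and $\mathsf P^*$ its outer measure.

**1) A statistic of full rank.**

By analyticity, some $DJ_N$ has rank $m$ outside a null set. Choose a point $v_0$ of that rank in the support of $\mathsf P$. The derivatives at $\tau=0$ of

$$\tau\mapsto D_v\Big(\int_0^\tau w_v(t)\,{\rm d}t\Big)\Big|_{v=v_0}$$

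are the matrices $Dh_j(v_0)$. We can therefore select $m$ scalar components of such integrals, with upper limits in $(0,1]$, whose differentials are independent. They define a submersion $W:D\to\mathbb R^m$ on an open neighbourhood $D$ of $v_0$. The image of $\mathsf P|_D$ under $W$ is absolutely continuous. Write $\mathsf P(D)=3\theta>0$.

**2) Counting controller states.**

Fix one solution for each $v$. Since $\mathsf P^*$ is continuous along increasing unions, there is $L$ such that the solutions have gain at most $L$ at all times for a set of $v$ of outer measure greater than $1-\theta$. Given $\epsilon\in(0,1)$, this set has a subset $K'$ with $\mathsf P^*(K')>1-2\theta$ such that, for a common $T$,

$$\|e(t)\|+\|\dot s(t)-u(t)+w_v(t)\|\le\epsilon\qquad(t\ge T,\ v\in K').$$

By invariance, $E=\pi_T(K')\cap D$ has outer measure at least $\theta$.

Cover the ball $\|\xi\|\le L$ by $C\epsilon^{-q}$ sets of diameter $\epsilon$, with $C$ independent of $\epsilon$ and $T$. Suppose that $v,v'\in K'$ give controller states in the same set at time $T$. By (4) and Gronwall's inequality, $\|u-u'\|\le C\epsilon$ on $[T,T+1]$. For $\tau\le1$, the integrals of $w_v$ and $u$ over $[T,T+\tau]$ differ by at most $C\epsilon$, and likewise for $v'$. Thus, if $\pi_Tv$ and $\pi_Tv'$ lie in $D$,

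$$\|W(\pi_Tv)-W(\pi_Tv')\|\le C\epsilon.$$

It follows that $W(E)$ lies in a finite union of balls of total volume at most $C\epsilon^{m-q}$. This union has image measure at least $\theta$. As $\epsilon\to0$, absolute continuity is contradicted. ∎

The next theorem concerns transients. Its first case uses only time-invariant nonlinearities. Its second case covers controllers that are not Lipschitz, including those that integrate a sign function.

**Theorem 3.** *Fix a controller and an initial closed-loop state. Assume one of the following.*

*(a) The controller has the form (3). Its solution with (17) is global and satisfies $s\to0$ whenever $p=f(s)+d_0(t)$, where $f$ is smooth and compactly supported, $f(0)=0$, and $d_0$ is continuous and $O({\rm e}^{-t})$.*

*(b) The controller is $\dot\xi\in\mathcal F(t,\xi,e)$, $u=h_c(t,\xi,e)$, and $s(0)\neq0$. For every bounded set $\mathcal B$, both maps are bounded on $[0,\infty)\times\mathcal B$, and $h_c$ is uniformly continuous there. Whenever $p$ is smooth, $p(t,0)=0$, and $p,\partial p/\partial s$ are bounded, every solution with (17) on an interval $[0,T]$, $T\ge0$, extends to $[0,\infty)$, and every global solution satisfies $s\to0$.*

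*Then there is a gauge $\Phi$ with the following property. For every nonincreasing envelope $\delta$ with $\int_0^\infty\Phi(\delta)\,{\rm d}t=\infty$, there is a continuous disturbance $d$ with*

$$\|d(t)\|\le\delta(t),\qquad d(t)\to0,$$

*for which the controller fails on the plant $\dot s=u+d(t)$. In case (a), the solution does not have bounded gain. In case (b), there is an unbounded solution.*

**Remark 3 (Drift is unavoidable).** Every positive constant $\delta$ qualifies, so the disturbance can be arbitrarily small. Consequently, if leakage, a dead zone or any other modification within these controller classes prevents drift under all vanishing disturbances, it must lose exact regulation for some test plant. No bound on $\dot d$ is asserted, so there is no conflict with results such as [6], which assume bounded derivatives of the disturbance.

*Proof of Theorem 3.* The idea is that a small disturbance can imitate a small but steep destabilizing nonlinearity.

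A *history* is a continuous $d$ on some $[0,T]$, with $d(T)=0$, together with a closed-loop solution of $\dot s=u+d$ on that interval. In case (b), we also require that $s(T)\ne0$ and $d(t)=p(t,s(t))$ for an admissible $p$ that vanishes for $t\ge T$. The initial state defines a history with $T=0$.

A *$j$-failure* is a time at which the gain is not at most $j$ in case (a), or at which $\|(\xi,e)\|>j$ in case (b). A *$j$-extension* of a history is a longer history whose new part satisfies $\|d\|\le1/j$ and contains a $j$-failure. We first show that every history has a $j$-extension for every $j\ge1$.

**1) Extensions in case (a).**

Suppose that a history on $[0,T]$ has no $j$-extension. Then every continuous continuation with $\|d\|\le1/j$ has gain at most $j$ after $T$. Otherwise we could taper $d$ to zero after the failure, and the solution would exist by (a) with $f=0$.

For two such continuations, let $y$ be the difference of their signals $s$, and let $\zeta$ be the difference of their states $(\xi,e_1,\dots,e_{k-1})$. By (4), there is $\Lambda\ge1$, independent of the continuations, such that

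$$\|u-u'\|+\|\dot\zeta\|\le\Lambda(\|y\|+\|\zeta\|).\tag{18}$$

Choose $r>0$ and a smooth compactly supported $f$ with $\|f\|\le1/(2j)$ and $f(s)=2\Lambda s$ for $\|s\|\le r$. The history is reproduced by the plant $p=f(s)+d_0(t)$ with $d_0(t)=d(t)-f(s(t))$ on $[0,T]$. Continue $d_0$ linearly to zero on $[T,T+1]$, and by zero afterwards. We will add to it disjoint continuous bumps after $T+1$, each bounded by ${\rm e}^{-t}/(2j)$. All resulting solutions are global by (a), and they are continuations with $\|d\|\le1/j$.

Suppose that the current $d_0$ vanishes after some $t_0\ge T+1$. Compare its solution with the one obtained by adding a nonzero bump $d_1$ of constant direction, supported in $[t_0,t_0+\tau]$, where $\tau=1/(6\Lambda)$. We claim that one of the two solutions has $\|s(t_1)\|>r$ at some $t_1\ge t_0$.

Assume not. Then $y$ and $\zeta$ vanish at $t_0$, and

$$\dot y=2\Lambda y+u-u'+d_1.$$

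Put $\bar d=\int d_1\,{\rm d}t\neq0$. By (18) and Gronwall's inequality, $\|y\|+\|\zeta\|\le{\rm e}^{1/2}\|\bar d\|$ on $[t_0,t_0+\tau]$. At $t_0+\tau$, it follows that

$$\|y-\bar d\|+\|\zeta\|\le\tfrac12{\rm e}^{1/2}\|\bar d\|<\|\bar d\|,$$

and hence $\|y\|>\|\zeta\|$. From then on, (18) gives

$$\frac{\rm d}{{\rm d}t}\big(\|y\|-\|\zeta\|\big)\ge\Lambda\big(\|y\|-\|\zeta\|\big).$$

Thus $y$ is unbounded, which contradicts $\|y\|\le2r$ and proves the claim.

Keep the alternative given by the claim, and repeat with $t_1+1$ in place of $t_0$. The limit is a continuous $d_0=O({\rm e}^{-t})$ for which $\|s\|>r$ at arbitrarily late times. This contradicts (a).

**2) Extensions in case (b).**

Let $\epsilon=1/(2j)$. When $\|p\|\le1$, the velocity of $(\xi,e)$ is bounded on the ball of radius $j$. Hence there is $\tau>0$ such that $u$ varies by less than $\epsilon/2$ on every interval of length at most $\tau$ that contains no $j$-failure.

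By local boundedness, there is also $\tau_0>0$ such that all continuations with $\|p\|\le1$ satisfy $\|s\|>\|s(T)\|/2$ on $[T,T+\tau_0]$. Set $r=\min\{\|s(T)\|/2,\epsilon\tau/8\}$. For $t\ge T$, use

$$p(t,s)=\alpha(t)\frac{s}{\sqrt{r^2+\|s\|^2}},$$

where $\alpha:\mathbb R\to[0,2\epsilon]$ is smooth and vanishes for $t\le T$.

Raise $\alpha$ to $2\epsilon$ on $[T,T+\tau_0]$. Hold it there until the first time $t_0$ at which $\|s\|=r$, which exists by (b). Since $\frac{\rm d}{{\rm d}t}\|s\|\le0$ at $t_0$, we have $\|u(t_0)\|\ge\sqrt2\,\epsilon$. On $[t_0,t_0+\tau]$, let $\alpha$ dip and return to $2\epsilon$, with integral at most $\epsilon\tau/8$. If $\|u-u(t_0)\|<\epsilon/2$ throughout this interval, then

$$\|s(t_0+\tau)\|\ge\frac{\epsilon\tau}{2}-\frac{\epsilon\tau}{8}-r\ge2r.$$

In that event, hold $\alpha=2\epsilon$ until $\|s\|=r$ again, and repeat.

Each cycle lasts at least $\tau$. Infinitely many cycles would produce an admissible $p$ and a global solution with $s\not\to0$. Hence in some cycle there is $t_1\in[t_0,t_0+\tau]$ with $\|u(t_1)-u(t_0)\|=\epsilon/2$. The interval $[t_0,t_1]$ then contains a $j$-failure.

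Moreover, $u(t_1)\neq0$. If $s(t_1)=0$, then $\dot s(t_1)=u(t_1)\ne0$. In either case, $s(t_2)\neq0$ for some $t_2\ge t_1$. Lowering $\alpha$ to zero sufficiently quickly after $t_2$ keeps $s$ nonzero and completes the $j$-extension.

**3) Construction of the gauge.**

Attach the initial history to the empty sequence. Recursively, attach to each finite sequence $j_1<\dots<j_l$ a $j_l$-extension of the history attached to $j_1,\dots,j_{l-1}$.

Only finitely many sequences end with a given $j$. We can therefore choose increasing times $T_j\ge j$ such that all their histories end before $T_j$. Define

$$\Phi(0)=0,\qquad\Phi(1/j)=2^{-j}/T_{j+1},\tag{19}$$

interpolate linearly, and keep $\Phi$ constant beyond $1$. This is a gauge.

Let $\delta$ be as in the theorem. If $\delta(T_j)<1/j$ for all large $j$, then $\int_{T_j}^{T_{j+1}}\Phi(\delta)\,{\rm d}t\le2^{-j}$ for those $j$, and the total integral is finite. Hence there is an infinite sequence $j_1<j_2<\cdots$ with $\delta(T_{j_l})\ge1/j_l$.

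Take the union of the histories attached to its initial segments. On the $l$-th extension,

$$\|d(t)\|\le1/j_l\le\delta(T_{j_l})\le\delta(t).$$

If the union has finite length, extend $d$ by zero. In both cases, $d$ is continuous and tends to zero. The solution has a $j_l$-failure for every $l$, which proves the theorem. ∎

We can now state the main result.

**Theorem 4.** *Let $\mathcal E$ be a nonempty countable family of conservative exosystems, and let $m$ be the supremum of their ranks. Let $\mathcal R$ be a nonempty set of nonincreasing envelopes. The following are equivalent:*

*(i) some controller (3) solves the problem $(\mathcal E,\mathcal R)$;*

*(ii) $m<\infty$, and there is a gauge for $\mathcal R$;*

*(iii) for every funnel function $\varphi$, some smooth controller (3) solves the problem $(\mathcal E,\mathcal R)$ and enforces the funnel.*

*When these conditions hold, the least order of a controller in (i) or (iii) lies between $m$ and $2m+2$.*

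**Remark 4 (Gauges and decay rates).** For nonincreasing envelopes, a gauge exists exactly when one function $\bar\delta(t)\to0$ eventually dominates each $\delta\in\mathcal R$. Indeed, (6) implies $t\Phi(\delta(t))\to0$, so $\bar\delta(t)=\sup\{r\le1:\Phi(r)\le1/t\}$ works. Conversely, use (19) with times such that $\bar\delta(T_j)<1/j$.

No such function exists for the family of all vanishing envelopes. Thus, even for set-point regulation, the integrability hypothesis of [1] cannot be replaced by mere convergence of the dynamics.

*Proof of Theorem 4.* Theorem 1 gives (ii)$\Rightarrow$(iii) and the upper bound. The implication (iii)$\Rightarrow$(i) is immediate.

Assume (i), with a controller of order $q$. For every signal $w_v$, the plant $\dot s=u-w_v(t)$ satisfies Assumptions 1–4. Theorem 2 gives $m\le q$.

Next, fix one signal $w^*$. The plants

$$\dot s=u-w^*(t)+f(s)+d_0(t),$$

with $f,d_0$ as in Theorem 3(a), satisfy Assumptions 1–4. Hence the controller with output $h_c-w^*(t)$ satisfies hypothesis (a). Subtracting the bounded signal $w^*$ does not affect whether the gain is bounded. Let $\Phi$ be the gauge given by Theorem 3.

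If $\int_0^\infty\Phi(\delta)\,{\rm d}t=\infty$ for some $\delta\in\mathcal R$, the original controller fails on a plant $\dot s=u-w^*+d$ with $\|d\|\le\delta$. That plant also satisfies Assumptions 1–4, contrary to (i). Therefore $\Phi$ is a gauge for $\mathcal R$. ∎

## V. Illustrative Example

Consider the scalar plant

$$\ddot x_1=P(x_1)+\kappa u+\varpi(t)+d(t),$$

where $P$ is an unknown polynomial of degree at most $N$, and $\kappa\ne0$ has unknown size and sign. The signal $\varpi$ is a coordinate of a Lorenz system with unknown positive parameters. The disturbance $d$ is continuous and $O(1/\log(2+t))$. The reference is a sinusoid of arbitrary amplitude, phase and frequency.

Up to the term $d/\kappa$, the equivalent input is

$$w^*=\kappa^{-1}\big(\ddot x_{\rm d}-P(x_{\rm d})-\varpi\big).$$

It is a signal of a polynomial exosystem with $N+11$ states: three for the reference, $N+1$ for $P$, one for $\kappa^{-1}$, and six for the Lorenz system. The gauge $\Phi(r)={\rm e}^{-2/r}$ maps the envelope $1/\log(2+t)$ to $(2+t)^{-2}$. By Theorem 1, one smooth controller of order $2N+24$ achieves global asymptotic tracking within the funnel, with bounded gain and without any parameter bounds.

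The growth of the order with $N$ cannot be avoided. Take $\kappa=1$, $\varpi=d=0$, and $x_{\rm d}=\cos(t+\theta)$. The phase and the coefficients of $P$ form a conservative exosystem on $S^1\times\mathbb R^{N+1}$. Its rank is at least $N+1$, because the powers of the cosine are linearly independent analytic functions. Also,

$$\dot s-u+w^*=P(x_1)-P(x_{\rm d})+\ell(e),$$

which tends to zero with $e$. Theorem 2 gives $q\ge N+1$. Hence no controller (3) tracks these references with bounded gain for all polynomial plants. Feeding the reference forward through Lipschitz maps does not help, since it amounts to adding a two-state oscillator to $\xi$.

## VI. Conclusion

For the plants of Sec. II, with countably many conservative analytic exosystems and monotone transient envelopes, bounded-gain asymptotic tracking needs exactly two pieces of quantitative information about the given signal classes: a bound on the rank and a decay rate. When both are available, a smooth barrier integral controller also enforces a prescribed funnel globally, with an order that is optimal up to a factor of two and two states. When either is missing, no finite-dimensional bounded-gain controller exists. The exact minimal order, prescribed input limits, and unmatched uncertainties remain open.

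## Appendix: Proof of Lemma 1

We use the fact that the ring of real-analytic germs at a point is Noetherian. We also use the following properties of globally subanalytic sets [20].

- They include images of closed coordinate balls under analytic maps. Such an image has dimension at most the maximal rank of the map.
- They are preserved by finite unions, intersections, products, closures and semialgebraic maps. Semialgebraic maps do not increase dimension.
- A nonempty such set $Y$ satisfies $\dim(\overline Y\setminus Y)<\dim Y$.
- Each has a finite partition into connected, globally subanalytic, analytic submanifolds.

**1) An inequality for differences of jets.**

On $\mathcal M\times\mathcal M$, put $\Delta h_j(v,v')=h_j(v)-h_j(v')$. At each point, the ideals generated by the components of $\Delta h_0,\dots,\Delta h_j$ stabilize as $j$ increases. Hence, on a neighbourhood of that point and for some $N\ge1$,

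$$\Delta h_N=\sum_{j<N}R_j\,\Delta h_j$$

with analytic matrices $R_j$. Differentiation along $(S(v),S(v'))$ gives an identity of this form for every larger $N$, on the same neighbourhood. By compactness, there are $N$ and $C_0$ such that

$$\|h_N(v)-h_N(v')\|\le C_0\|J_N(v)-J_N(v')\|\qquad(v,v'\in K).\tag{20}$$

**2) Choice of $2m+1$ functionals.**

Cover $K$ by finitely many closed coordinate balls, and let $X$ be the image of their union under $J_N$. Then $\dim X\le m$. For $c=(c_0,\dots,c_{N-1})\in(\mathbb R^n)^N$, let

$$D_\epsilon c=(c_0,\epsilon c_1,\dots,\epsilon^{N-1}c_{N-1}).$$

The set

$$\Gamma=\Big\{\Big(\epsilon,\frac{D_\epsilon c}{\|D_\epsilon c\|}\Big):0<\epsilon<1,\ c\in(X-X)\setminus\{0\}\Big\}$$

has dimension at most $2m+1$. Therefore $Z=\{c:(0,c)\in\overline\Gamma\}$ is a compact subanalytic set of unit vectors with $\dim Z\le2m$.

For $r\in(0,1)$ and $\mathsf b\in\mathbb R^n$, consider the functional

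$$c\mapsto\sum_{j<N}(-r)^j\,\mathsf b^\top c_j .$$

For fixed $c\ne0$, its value is a nonzero polynomial in $(r,\mathsf b)$. Partition $Z$ into finitely many connected analytic submanifolds, and choose one point in each. Some $(r,\mathsf b)$ makes the functional nonzero at all these points. By the identity theorem, intersecting $Z$ with its kernel lowers the dimension.

After $2m+1$ such steps, the intersection is empty. The chosen pairs $(r_l,\mathsf b_l)$ define a linear map $\mathcal L$ into $\mathbb R^{2m+1}$ with no zero on $Z$. By compactness, there is $c_*>0$ such that, for all sufficiently small $\epsilon$,

$$\|\mathcal LD_\epsilon c\|\ge c_*\|D_\epsilon c\|\qquad(c\in X-X).\tag{21}$$

**3) The filter.**

Let $\sigma_l=1/(\epsilon r_l)$ and $A=\operatorname{diag}(\sigma_l)$, and let the $l$-th row of $B$ be $\sigma_l\mathsf b_l^\top$. Take signals $w,w'$ whose trajectories $v(\cdot),v'(\cdot)$ stay in $K$, with filter states $\eta_w,\eta_{w'}$. If there are no such signals, the lemma is trivial.

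For $t,t'\ge0$, set $T=\min\{t,t'\}$ and

$$c=J_N(v(t))-J_N(v'(t')),\qquad y(\tau)=w(t-\tau)-w'(t'-\tau).$$

Then $y^{(j)}(0)=(-1)^jc_j$. By (20) and Gronwall's inequality,

$$\|y^{(N)}(\tau)\|\le C_0{\rm e}^{(1+C_0)\tau}\|c\|\qquad(0\le\tau\le T).$$

Integration by parts gives

$$\sigma\int_0^T{\rm e}^{-\sigma\tau}y\,{\rm d}\tau=\sum_{j<N}\sigma^{-j}\big(y^{(j)}(0)-{\rm e}^{-\sigma T}y^{(j)}(T)\big)+\sigma^{1-N}\int_0^T{\rm e}^{-\sigma\tau}y^{(N)}{\rm d}\tau.$$

Take $\sigma=\sigma_l$ and $1/\epsilon\ge2(1+C_0)$. The last term has norm at most

$$2C_0\epsilon^N\|c\|\le2C_0\epsilon\|D_\epsilon c\|.$$

The terms at $T$, and the parts of the filter integrals beyond $T$, are uniformly $O({\rm e}^{-T})$, since each $h_j$ is bounded on $K$. Thus, with $C$ independent of $\epsilon$,

$$\|\eta_w(t)-\eta_{w'}(t')-\mathcal LD_\epsilon c\|\le C\epsilon\|D_\epsilon c\|+C{\rm e}^{-T}.$$

Fix $\epsilon$ so small that, in addition, (21) holds and $C\epsilon\le c_*/2$. Since $\|c_0\|\le\|D_\epsilon c\|$, there is $C_*$ such that

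$$\|w(t)-w'(t')\|\le C_*\big(\|\eta_w(t)-\eta_{w'}(t')\|+{\rm e}^{-t}+{\rm e}^{-t'}\big).\tag{22}$$

**4) The output map.**

Following McShane's extension formula, define componentwise

$$\gamma^0_a(\eta)=\inf_{w',\,t'}\big\{w'_a(t')+C_*\|\eta-\eta_{w'}(t')\|+C_*{\rm e}^{-t'}\big\}.$$

This function is finite and $C_*$-Lipschitz. By (22) and the choice $(w',t')=(w,t)$,

$$|\gamma^0_a(\eta_w(t))-w_a(t)|\le C_*{\rm e}^{-t}.$$

Truncate each component at $\pm\max_K\|h\|$, which preserves both properties. Finally, with a smooth compactly supported probability density $\varrho$, put

$$\gamma(t,\eta)=\int\gamma^0(\eta-{\rm e}^{-t}y)\varrho(y)\,{\rm d}y.$$

This map is smooth, bounded, and globally Lipschitz in $(t,\eta)$ for $t\ge0$. It differs from $\gamma^0$ by at most $C{\rm e}^{-t}$, which proves the lemma. ∎
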